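# DECOUPLE FIRST, THEN SWAP: A HUBBARD–STRATONOVICH TRANSFORM FOR ANALYTIC ENERGIES WITH BOUNDED GRADIENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Hubbard–Stratonovich transform makes the coordinates of a discrete distribution conditionally independent when the energy is quadratic. We construct such a transform for every energy on $\{0,\dots,S-1\}^d$ that extends holomorphically, with bounded partial derivatives, to a fixed complex neighborhood of the cube. The energy is a black box, accessed through its gradient at real points. Each auxiliary variable squares the strength of the remaining interaction, so $O(\log\log d)$ of them suffice.

The resulting Markov chain is exactly reversible. In exact real arithmetic, a step costs $(\log d)^{O(\log\log d)}$ gradient evaluations in expectation, and polylogarithmically many steps achieve the variance and entropy contraction rates of a full sweep of single-site updates. No mixing or high-temperature condition is needed. The constants depend on $S$, the neighborhood and the derivative bound. With Metropolis swaps, we obtain an unbiased parallel tempering chain that inherits the spectral-gap and variance bounds of continuous-time replica exchange, up to constants and a rescaling of time. In contrast, sampling from energy values alone requires $\Omega(d/\log d)$ evaluations, even for linear energies.

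## 1 INTRODUCTION

Gradient-based samplers for a discrete target $\pi\propto e^{U}$ rely on the fact that one gradient carries information about all $d$ coordinates at roughly the price of one energy evaluation (Grathwohl et al., 2021; Zhang et al., 2022). Ideally a few gradients would replace an entire Gibbs sweep. Two errors stand in the way. A gradient is not an energy difference, and coordinates that move together interact.

Anonymous (2027) study these errors for parallel tempering (PT). They show that swaps cannot in general restore the joint target when the local kernels are biased. They remove the first error by replacing gradients with exact energy differences, and they prove that swaps accelerate the resulting continuous-time process. Their guarantees do not yet give a cheap algorithm. A step uses $d(S-1)$ energy differences, and the constant in their bound on the second error contains $(\min_x\pi(x))^{-1/2}\ge S^{d/2}$. Their Metropolized variants are unbiased, but their speed is analyzed only as the step size tends to zero.

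We therefore ask: *can an unbiased finite-step sampler keep pace with the continuous-time process while using only a few gradients per unit of time?*

For analytic energies with bounded gradient (Assumption 1), it can. Auxiliary-variable samplers usually perturb the state with noise that ignores the target, and then approximate the posterior by a product. We make the perturbation depend on the target, so that its likelihood cancels the interaction. Our contributions are as follows.

1) We give an explicit auxiliary variable, generated by a flow on a complex polydisc, that replaces an interaction of strength $\epsilon$ by one of strength $O(\epsilon^2)$. Iterating it decouples the target (Theorem 3).

2) We obtain an exactly reversible kernel that costs $(\log d)^{O(\log\log d)}$ gradients in expectation. It contracts variance and entropy at the rate of the continuous-time process run for time $(\log d)^{-O(1)}$ (Theorem 4). Energy values alone cannot achieve this (Proposition 1).

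3) We transfer spectral-gap and asymptotic-variance bounds from continuous-time replica exchange to an unbiased finite-step PT chain (Theorem 6).

### 1.1 Related work

**Parallel Discrete Sampling.** Factorized samplers have been analyzed under Dobrushin-type conditions (Dai Pra et al., 2012; Gissler et al., 2026). For product targets, locally balanced proposals optimally move about $d^{2/3}$ coordinates per step (Sun et al., 2022). Lee (2023) samples high-temperature Ising and $p$-spin models in $\widetilde O(\sqrt d)$ parallel rounds. Liu & Yin (2022) simulate a sweep in $O(\log d)$ rounds under a bounded Dobrushin norm, but a round evaluates conditionals at order $d$ different configurations. We bound the total number of gradient evaluations. In continuous spaces, polylogarithmic bounds are known for structured potentials (Lee et al., 2018). Subpolynomial bounds are known under strong log-concavity or functional inequalities (OpenAI, 2026; Guo et al., 2026). Those results do not cover discrete targets.

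**Auxiliary-Variable Methods.** The Gaussian transform (Hubbard, 1959) gives exact parallel samplers for quadratic energies (Martens & Sutskever, 2010). Rhodes & Gutmann (2022) apply it to a quadratic approximation of a general energy and add a Metropolis step. Exact nonquadratic transforms use an explicit list of factors (Edwards & Sokal, 1988) or contact interactions (Körber et al., 2017). We need no such representation.

Several of our tools are classical. Moser (1965) changed densities by flows of prescribed divergence. Quadratic iteration on shrinking complex domains goes back to Kolmogorov (1954). Our base noise is the Berezin kernel of the disc, and antiholomorphic vector fields also appear in Lefschetz-thimble methods (Cristoforetti et al., 2012). We solve differential equations by collocation, as do Lee et al. (2018), and obtain exactness by the series method (Devroye, 1986).

## 2 Motivation: The Price of Energy Differences

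Let $\mathcal X=\{0,\dots,S-1\}^d$ with $S\ge2$ and $d\ge16$. Write $x^{i\to a}$ for $x$ with its $i$th coordinate set to $a$, and put $\Delta_i(x,a)=U(x^{i\to a})-U(x)$. Fix a connected graph on the levels of each coordinate. The samplers of Anonymous (2027) discretize the $\pi$-reversible generators with edge rates

$$Q_{\rm A}(x,x^{i\to a})=\frac{e^{\Delta_i(x,a)}}{1+e^{\Delta_i(x,a)}},\qquad Q_{\rm AV}(x,x^{i\to a})=1+e^{\Delta_i(x,a)}.$$

Below, $Q$ denotes either generator. For binary variables $Q_{\rm A}$ is Glauber dynamics, and one unit of time is one sweep. Let $\mathcal E(f,g)=-\langle f,Qg\rangle_\pi$. Let $\rho$ be the largest constant such that $\rho\operatorname{Ent}_\pi f\le\mathcal E(f,\log f)$ for all $f>0$.

**Assumption 1.** *Let $\Omega_r=\{z\in\mathbb C:\operatorname{dist}(z,[0,S-1])<r\}$. The energy $U$ is holomorphic on $\Omega_r^d$, is real at real points, and satisfies $\|\nabla U\|_\infty\le L$ on $\Omega_r^d$.*

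The constants $r>0$ and $L<\infty$ are arbitrary, so $\pi$ may have modes separated by barriers of height proportional to $d$.

A *gradient query* returns $\nabla U$ at a real point of $\Omega_r^d$. Algorithms know $(S,r,L)$ and may use exact real arithmetic, elementary functions and uniform random variables. The letter $C$ denotes constants that depend only on $(S,r,L)$ and may change between occurrences. We write

$$\mathsf T(d)=(\log d)^{C\log\log d}.$$

The first result shows that a black-box sampler built from energy differences must pay an almost linear price.

**Proposition 1.** *Let $S=2$ and let $d$ be sufficiently large. Suppose an algorithm only evaluates $U$ at real points, and samples within total variation $1/4$ of $\pi$ for every $U(x)=\langle\theta,2x-\mathbf 1\rangle$ with $\|\theta\|_\infty\le1$. Then, for some such $\theta$, it makes $\Omega(d/\log d)$ evaluations in expectation.*

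## 3 Auxiliary Variables Revisited

We seek an auxiliary variable whose density given $x$ contains the factor $e^{-U(x)}$ and otherwise separates over the coordinates of $x$.

### 3.1 Squaring the Interaction

Let $\mathbb D_R$ be the open disc of radius $R$, and let $\mathbb D=\mathbb D_1$. For $F$ holomorphic on a polydisc of radius $R$, put $\|F\|_R=\sup\|\nabla F\|_\infty$.

A coordinatewise change of variables (Appendix C.1) places the levels in a compact subinterval of $(-1,1)$. It turns $U$ into an energy $U_0$ with $\|U_0\|_{R_0}\le L_0$ for some $R_0\in(1,2)$. The subinterval, $R_0$ and $L_0$ depend only on $(S,r,L)$. We identify $\mathcal X$ with its image.

For real $a\in(-1,1)$ and $\zeta$ uniform on $\mathbb D$, the point $(\zeta+a)/(1+a\zeta)$ has density

$$\beta_a(w)=\frac{(1-a^2)^2}{|1-aw|^4}$$

with respect to normalized area. Write $\beta_x(w)=\prod_i\beta_{x_i}(w_i)$.

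Consider a holomorphic energy $F(x,u)$, where the parameter $u$ records earlier auxiliary variables. Call $u$ *admissible* if it lies in the unit polydisc and $F(\cdot,u)$ is real at real points. Define

$$b(x,u,w)=\int_0^1\nabla_xF\big(x+t(w-x),u\big)\,dt,\qquad\text{so that}\qquad\sum_i(w_i-x_i)b_i=F(w,u)-F(x,u).\tag{1}$$

To *eliminate* $F$, draw $w(0)\sim\beta_x$ and output $w(1)$, where

$$\dot w_i=\tfrac12(1-|w_i|^2)(1-x_iw_i)\,\overline{b_i(x,u,w)}.\tag{2}$$

Because $\overline{b_i}$ is antiholomorphic, no derivative of $b$ appears in the divergence of this field. The density of the output is therefore explicit.

**Lemma 2.** *Let $C_0=2000$, $1<R-\kappa<R\le2$ and $\|F\|_R\le\epsilon\le\kappa/C_0$. There is a holomorphic function $F^+(x,u,w,\tilde w)$ with*

$$\|F^+\|_{R-\kappa}\le C_0\epsilon^2/\kappa$$

*such that, for $x\in\mathcal X$ and admissible $u$, the output of the elimination has density*

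$$\beta_x(w)\exp\big\{-F(x,u)+\operatorname{Re}F(w,u)+F^+(x,u,w,\bar w)\big\},\qquad w\in\mathbb D^d.\tag{3}$$

*Moreover, $(u,w,\bar w)$ is admissible for $F^+$.*

In the posterior of $x$, the first term of the exponent cancels $F$ and the second is a constant. Only the second-order term $F^+$ still couples the coordinates.

### 3.2 Decoupling

We split $U_0$ into a constant number of small equal parts and eliminate each one. We then eliminate the total residual, then the residual of that step, and so on.

**Theorem 3.** *Under Assumption 1, this construction produces $\mathbf w=(w^{(1)},\dots,w^{(N)})\in\mathbb D^{Nd}$, with $N\le C\log\log d$, such that*

$$\pi(x\mid\mathbf w)\propto e^{G_{\mathbf w}(x)}\prod_{i=1}^d\mu_{\mathbf w,i}(x_i),\qquad\mu_{\mathbf w,i}(a)\propto\prod_{l=1}^N\beta_a\big(w_i^{(l)}\big).\tag{4}$$

*For every $\mathbf w$, we have $|G_{\mathbf w}(x)-G_{\mathbf w}(y)|\le2/d$ for all $x,y\in\mathcal X$, and $\mu_{\mathbf w,i}(a)\ge(\log d)^{-C}$ for all $i,a$.*

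The last factor can be removed exactly. Fix $x_0\in\mathcal X$ and raise a flag with probability $\exp\{G_{\mathbf w}(x_0)-G_{\mathbf w}(x)-2/d\}\ge1-4/d$. Given $\mathbf w$ and a raised flag, the coordinates of $x$ are independent.

### 3.3 The Sampler

Let $K$ be the kernel that draws $\mathbf w$ given $x$ and then draws the next state from (4). Operator inequalities are in $L^2(\pi)$.

**Theorem 4.** *Under Assumption 1, $K$ is $\pi$-reversible, and there is $h\ge(\log d)^{-C}$ such that:*

*(a) From any state, a step of $K$ can be simulated exactly with an expected number of at most $\mathsf T(d)$ gradient queries and $d\,\mathsf T(d)$ other operations. No value of $U$ is used.*

*(b) $0\preceq K\preceq(I-hQ)^{-1}$.*

*(c) For every distribution $\nu$, $\ \mathrm{KL}(\nu K\mid\pi)\le(1+h\rho)^{-1}\,\mathrm{KL}(\nu\mid\pi)$.*

The resolvent in (b) is the jump process run for an exponential time of mean $h$. Part (c) gives a guarantee from any starting point.

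**Corollary 5.** *Under Assumption 1, for $\varepsilon\in(0,1)$, a sample within total variation $\varepsilon$ of $\pi$ can be produced with an expected number of at most $(1+\rho^{-1})\,\mathsf T(d)\log(2/\varepsilon)$ gradient queries.*

When $\rho$ is bounded below, the dimension exponent is thus zero for gradients. By Proposition 1, it is at least one for energy values.

## 4 Parallel Tempering with the Decoupled Sampler

Let $p\ge2$ and $1=\tau_1<\dots<\tau_p$, and let $\Pi\propto\exp\sum_lU(x^{(l)})/\tau_l$. This joint energy satisfies Assumption 1 in dimension $pd$ with the same constants. Let $K$, $h$ and $\mathcal L_0$ be its kernel, time scale and generator from Theorem 4.

Let $W$ choose an adjacent pair of replicas uniformly and apply the Metropolis swap. Continuous-time replica exchange with intensity $a>0$ per pair has generator

$$\mathcal L_a=\mathcal L_0+a(p-1)(W-I).$$

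For $p=2$ this is the process analyzed by Anonymous (2027). Denote its spectral gap by $\lambda_a$ and its asymptotic variance by $\mathrm{AVar}_a$.

**Theorem 6.** *Under Assumption 1, $P=\frac12(K+W)$ is $\Pi$-reversible. A step uses at most two energy evaluations and an expected number of at most $p\,\mathsf T(pd)$ gradient queries. With $h_a=\min\{h,1/(a(p-1))\}$, and for every observable $f$,*

$$\operatorname{gap}(P)\ge\frac1{10}\,\frac{h_a\lambda_a}{1+h_a\lambda_a},\qquad\mathrm{AVar}_P(f)\le20\operatorname{Var}_\Pi f+\frac{10}{h_a}\,\mathrm{AVar}_a(f).$$

For two replicas and fixed $a$, the factor $1/h_a$ is polylogarithmic in $d$. Any lower bound on $\lambda_a$, including the multimodal bound of Anonymous (2027, Proposition 17), then applies to an implementable chain with that loss and no bias term.

## 5 Examples

For a matrix $M$, let $\|M\|_*$ be the largest of its absolute row and column sums.

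**Proposition 7.** *Fix $D$ and $B\ge1$. The following real energies satisfy Assumption 1 with $r$ and $L$ independent of $d$.*

*(a) Polynomials $\sum_\alpha J_\alpha x^\alpha$ of degree at most $D$ with $\sum_{\alpha:\alpha_i>0}|J_\alpha|\le B$ for every $i$.*

*(b) Networks $v^\top\sigma(M_D\cdots\sigma(M_1x+c_1)\cdots+c_D)$ with $\|v\|_\infty\le B$ and $\|M_l\|_*\le B$, where $\sigma$ is real on $\mathbb R$ and holomorphic with $|\sigma'|\le B$ on $|\operatorname{Im}z|<1$.*

*(c) Spectral energies $\operatorname{tr}f(M+\operatorname{diag}x)$, where $M$ is real symmetric with $\|M\|_{\rm op}\le B$, and $f$ is a fixed real-analytic function near $[-B,B+S-1]$.*

Class (a) contains Ising, Potts and bounded-clause MaxSAT models with bounded total weight at each variable. Classes (a) and (b) together cover restricted Boltzmann machines with bounded biases and bounded row and column sums.

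Class (c) contains well-conditioned log-determinants and the free energy of fermions coupled to discrete fields at any fixed positive temperature. The matrix $M$ may be dense. One diagonalization gives the whole gradient, so $d^{o(1)}$ diagonalizations do the work of a sweep.

## 6 Conclusion

Analytic energies with bounded gradient can be decoupled by $O(\log\log d)$ auxiliary vectors. This gives exact parallel updates at almost polylogarithmic gradient cost per sweep, and it turns continuous-time guarantees for replica exchange into finite-step ones. We do not know whether the cost can be made polylogarithmic, or whether analyticity can be replaced by a bound on second derivatives.

## A ALGORITHM

The integers $n,J$ and the residual energies $F_j$ are defined in Appendix C.3.2, and $N=n+J$.

**Algorithm 1** (one step of $K$ from $x$).

1. Start with an empty parameter $u$.
2. For $l=1,\dots,N$:
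   - Set $F=U_0/n$ if $l\le n$, and $F=F_{l-n}$ otherwise.
   - Draw $\omega^{(l)}\sim\beta_x$ and follow (2) for unit time to obtain $w^{(l)}$.
   - Append $w^{(l)}$ and its conjugate to $u$.
3. Draw $y_i\sim\mu_{\mathbf w,i}$ independently. Return $y$ with probability $\exp\{G_{\mathbf w}(y)-G_{\mathbf w}(x)-2/d\}$. Otherwise repeat this step.

The flows are computed only to the precision needed to decide the comparisons in step 3.

## B DISCUSSION

**Constants.** These are asymptotic results in $d$. Our constants grow at least exponentially in $L$ and in $S/r$, and we do not propose Algorithm 1 as a practical method. We count exact real operations and do not analyze bit complexity.

**Scope.** The algorithm needs gradients away from the lattice. Assumption 1 excludes ReLU networks and facility-location energies. It also excludes dense spin glasses with couplings of size $d^{-1/2}$, for which $L$ grows with $d$. Our bounds do not remove bottlenecks of the continuous-time process, and they do not reduce the number of temperatures that PT needs.

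## C PROOFS AND SUPPORTING RESULTS

### C.1 Preliminaries

**Change of variables.** Put $c=r/100$, $\ell=(S-1)/(2c)$, $\vartheta=\tanh(\ell+1)$ and $R_0=\tanh(\ell+2)/\vartheta\in(1,2)$. Define

$$\psi(z)=\tfrac{S-1}2+c\operatorname{artanh}(\vartheta z).$$

On $\mathbb D_{R_0}$ we have $|\operatorname{Im}\psi|\le c$, $\operatorname{dist}(\operatorname{Re}\psi,[0,S-1])\le2c$ and $|\psi'|\le c\cosh^2(\ell+2)$. The preimages of the levels are real and have modulus at most $\tanh(\ell)/\vartheta<1$. Let $U_0=U\circ\psi$, with $\psi$ applied coordinatewise, and let $L_0=Lc\cosh^2(\ell+2)$.

**Matrix bounds.** The norm $\|\cdot\|_*$ is submultiplicative and invariant under transposition. It dominates the $\ell_\infty$ and $\ell_2$ operator norms. Suppose $\|F\|_R\le\epsilon$. Apply Cauchy's estimate to $t\mapsto\nabla F(z+tv)$ with $\|v\|_\infty\le1$. Since the Hessian is symmetric,

$$\|\nabla^2F\|_*\le2\epsilon/\kappa\quad\text{on the polydisc of radius }R-\kappa/2.\tag{5}$$

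**Concentration.** We use three standard facts (Boucheron et al., 2013).

- If $Z$ is an $\alpha$-Lipschitz function of a standard Gaussian vector, then $\mathbb Ee^{Z-\mathbb EZ}\le e^{\alpha^2/2}$.
- The same bound holds for any random variable with $|Z|\le\alpha$.
- For $g\ge0$, $\mathbb E[gZ]\le\operatorname{Ent}g+\mathbb Eg\cdot\log\mathbb Ee^Z$, where $\operatorname{Ent}g=\mathbb E[g\log(g/\mathbb Eg)]$.

### C.2 Proofs Omitted in Section 2

*Proof of Proposition 1.* Suppose the expected number of evaluations is at most $T$ for every allowed $\theta$. Cap the algorithm at $m=\lceil8T\rceil$ evaluations, with a default output. By Markov's inequality, its error is at most $3/8$.

Run the capped algorithm on $\theta\sim N(0,\sigma^2I)$ with $\sigma^2=1/(4\log d)$. Each answer is a linear functional of $\theta$. Given the answers and the internal randomness, $\theta$ is therefore Gaussian with some mean $\bar\theta$ and covariance $\sigma^2E$, where $E$ is an orthogonal projection of rank at least $d-m$. It follows that $\mathbb E\|\bar\theta\|_2^2\le\sigma^2m$. For the output $X$ and $s=2X-\mathbf1$,

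$$\mathbb E\langle\theta,s\rangle^2\le d\,\mathbb E\|\bar\theta\|_2^2+\sigma^2d\le\sigma^2d(m+1).$$

With probability $1-o(1)$, both $\|\theta\|_\infty\le1$ and $\|\theta\|_2^2=(1+o(1))\sigma^2d$ hold. Under the target, $\langle\theta,s\rangle$ then has mean $\sum_i\theta_i\tanh\theta_i\ge\frac34\|\theta\|_2^2$ and variance at most $\|\theta\|_2^2$. So it exceeds $\sigma^2d/2$ with probability $1-o(1)$.

The algorithm's output must do so with probability at least $5/8-o(1)\ge1/2$. Comparing with the second-moment bound gives $m+1\ge\sigma^2d/8$. □

### C.3 Proofs Omitted in Section 3

#### C.3.1 One Elimination

*Proof of Lemma 2.* **The complexified flow.** Treat $\bar w$ as an independent variable $\tilde w$, and write $z=(x,u,w,\tilde w)$. Let $V$ be the holomorphic vector field with zero $x$ and $u$ components and

$$V_{w_i}=\tfrac12(1-w_i\tilde w_i)(1-x_iw_i)\,b_i(x,u,\tilde w),\qquad V_{\tilde w_i}=\tfrac12(1-w_i\tilde w_i)(1-x_i\tilde w_i)\,b_i(x,u,w).$$

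Work on the polydisc of radius $R-\kappa/2$. By convexity, the segment in (1) stays in that polydisc. Hence $\|b\|_\infty\le\epsilon$, and by (5) each of the three blocks of $Db$ has norm at most $2\epsilon/\kappa$.

Each polynomial prefactor has modulus at most $13$, and the moduli of its partial derivatives sum to at most $20$. Therefore

$$\|V\|_\infty\le13\epsilon\le\frac{\kappa}{150},\qquad\|DV\|_*\le2\Big(20\epsilon+\frac{78\epsilon}\kappa\Big)\le\frac{200\epsilon}\kappa\le\frac1{10}.\tag{6}$$

For $\|z\|_\infty<R-\kappa$ and complex $|s|\le4$, Picard iteration gives a flow $\Phi_s(z)$ of $V$. It is holomorphic in $(s,z)$ and stays within $\kappa/30$ of $z$. For $|s|\le1$, Grönwall's inequality gives

$$\|\Phi_s(z)-z\|_\infty\le13\epsilon,\qquad\|D\Phi_s-I\|_*\le220\epsilon/\kappa\le1.\tag{7}$$

**The residual.** Define

$$H(z)=\tfrac12\big[F(w,u)+F(\tilde w,u)\big],\qquad F^+=\int_0^1\big(H\circ\Phi_{-s}-H\big)\,ds.\tag{8}$$

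Then $\|H\|_R\le\epsilon$. The gradient of the integrand is

$$(D\Phi_{-s}-I)^\top\nabla H(\Phi_{-s}z)+\big[\nabla H(\Phi_{-s}z)-\nabla H(z)\big].$$

By (5) and (7), its supremum norm is at most $220\epsilon^2/\kappa+26\epsilon^2/\kappa$. This proves the bound on $F^+$.

**The real slice.** Let $u$ be admissible and $x$ real. Schwarz reflection gives $F(\bar w,u)=\overline{F(w,u)}$ and $b(x,u,\bar w)=\overline{b(x,u,w)}$. Hence $V_{\tilde w}=\overline{V_w}$ on the slice $\tilde w=\bar w$.

For real times the flow preserves this slice and reduces to (2). On the slice, $H=\operatorname{Re}F(w,u)$. Thus $F^+$ is real there, which is the admissibility claim.

Along (2), the derivative of $1-|w_i|^2$ is a bounded multiple of $1-|w_i|^2$. The flow therefore preserves $\mathbb D^d$ in both time directions and is a diffeomorphism of $\mathbb D^d$.

**The density.** Let $v$ be the field in (2). A planar vector field written as a complex number $f$ has divergence $2\operatorname{Re}\partial_wf$. We have

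$$\beta_{x_i}v_i=\frac{(1-x_i^2)^2}{2(1-x_i\bar w_i)^2}\cdot\frac{1-w_i\bar w_i}{1-x_iw_i}\cdot\overline{b_i}.$$

The first and third factors are antiholomorphic. The $\partial_{w_i}$-derivative of the second is $(x_i-\bar w_i)/(1-x_iw_i)^2$. Hence

$$\partial_{w_i}(\beta_{x_i}v_i)=-\tfrac12\beta_{x_i}\overline{(w_i-x_i)b_i}.$$

Summing over $i$ and using (1),

$$\beta_x^{-1}\operatorname{div}(\beta_xv)=F(x,u)-\operatorname{Re}F(w,u).$$

Let $\varrho_s$ be the density of $w(s)$. The continuity equation gives

$$\frac d{ds}\log\frac{\varrho_s}{\beta_x}\big(w(s)\big)=\operatorname{Re}F(w(s),u)-F(x,u).$$

Integrate over $[0,1]$ along the trajectory that ends at $w$. Since $\varrho_0=\beta_x$, definition (8) yields (3). □

#### C.3.2 Iteration

*Proof of Theorem 3.* Put $\kappa_j=2^{-j}(R_0-1)/4$ and $R_{j+1}=R_j-\kappa_j$. All these radii exceed $(R_0+1)/2$. Choose a constant integer $n$ such that

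$$\frac{L_0}n\le\frac{\kappa_0}{C_0},\qquad\epsilon_1:=\frac{C_0L_0^2}{n\kappa_0}\le\frac{\kappa_1}{4C_0}.$$

Eliminate $U_0/n$ independently $n$ times, and let $F_1$ be the sum of the $n$ residuals. By Lemma 2, $\|F_1\|_{R_1}\le\epsilon_1$.

For $j\ge1$, eliminate $F_j$, and set $F_{j+1}=F_j^+$ and $\epsilon_{j+1}=C_0\epsilon_j^2/\kappa_j$. The numbers $\eta_j=2C_0\epsilon_j/\kappa_j$ satisfy $\eta_1\le\frac12$ and $\eta_{j+1}=\eta_j^2$. Thus Lemma 2 applies at every stage, and $\|F_j\|_{R_j}\le\epsilon_j$.

Take $J=\lceil\log_2(2\log_2d)\rceil$ and $N=n+J$. Then

$$\|F_{J+1}\|_{R_{J+1}}\le2^{-2^J}\le d^{-2}.\tag{9}$$

Let $G_{\mathbf w}(x)=F_{J+1}(x,u)$, where $u$ lists all the $w^{(l)}$ and their conjugates. When the densities (3) are multiplied, the residuals telescope. The density of $\mathbf w$ given $x$ is

$$A(\mathbf w\mid x)=\exp\{-U_0(x)+c(\mathbf w)+G_{\mathbf w}(x)\}\prod_{l=1}^N\beta_x(w^{(l)}),\tag{10}$$

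where $c(\mathbf w)$ does not depend on $x$. Bayes' rule gives (4).

The bound on $G_{\mathbf w}$ follows from (9) and $\|x-y\|_1\le2d$. Finally, $C^{-1}\le\beta_a\le C$ on $\mathbb D$ for every level $a$. Hence $\mu_{\mathbf w,i}(a)\ge C^{-N}\ge(\log d)^{-C}$. □

We record one consequence. Let $u^{(l)}$ be the parameter after $l$ eliminations and $\Phi^{(l)}$ the flow of the $l$th. In the first $n$ eliminations, regard $U_0/n$ as constant in $u$. Then

$$(x,u^{(l)})=\Phi_1^{(l)}\big(x,u^{(l-1)},\omega^{(l)},\overline{\omega^{(l)}}\big).\tag{11}$$

By (7), each map in (11) is $2$-Lipschitz in both $\ell_\infty$ and $\ell_2$ on the polydisc of radius $(R_0+1)/2$.

#### C.3.3 Exact Simulation

Errors in this subsection are measured in $\ell_\infty$. Take an integer $k_0$ of order $\log d$ with $k_0\ge\max\{\log d,N,1/\kappa_{J+1}\}$.

Say that $F$ *costs $T$* if the following holds for every $k\ge k_0$. At any point of its polydisc, $\nabla F$ can be computed with guaranteed error at most $2^{-k}$, using at most $T(k)$ gradient queries and $d\,T(k)$ other operations. Here $T$ is nondecreasing. All vectors below have length at most $(2N+1)d\le3kd$.

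**Lemma 8.** *The energy $U_0$ costs $k^C$. Suppose an energy $F$ eliminated in Algorithm 1 costs $T(k)$. Then $F^+$ costs $k^CT(Ck)$. Within the same budget, $\Phi_s(z)$ can be computed with error $2^{-k}$ for any $|s|\le2$ and $\|z\|_\infty<R-\kappa$.*

*Proof.* **Complex points from real queries.** Write $\psi(z)=\xi+\mathrm i\xi'$ with $\xi,\xi'$ real. By Appendix C.1, $g(t)=\nabla U(\xi+t\xi')$ is holomorphic and bounded by $L$ on $|t|\le10$.

Interpolate $g$ at $m$ distinct real nodes in $[-1,1]$. By Hermite's remainder formula, the error at $t=\mathrm i$ is at most $\frac{10}9L(\sqrt2/9)^m$. Multiplying coordinatewise by $\psi'(z)$ gives $\nabla U_0(z)$, so $m=O(k)$ suffices.

**Quadrature and collocation.** Let $I_m$ denote interpolation at the $m$th roots of unity. Suppose $g$ is holomorphic and bounded by $M$ on $|s|\le2$. Its $l$th Taylor coefficient is at most $M2^{-l}$, and $I_ms^l=s^{l\bmod m}$. Therefore

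$$\sup_{|s|\le1}\|g-I_mg\|_\infty\le4M2^{-m}.\tag{12}$$

For arbitrary data at the nodes, Parseval's identity, Cauchy–Schwarz and $\sum_{l\ge1}l^{-2}<4$ give

$$\sup_{|s|\le1}\Big\|\int_0^sI_mg\Big\|_\infty\le2\max_{\rm nodes}\|g\|_\infty.\tag{13}$$

Now suppose $\dot y=f(s,y)$ has a holomorphic solution on $|s|\le2$ with $\|\dot y\|_\infty\le M$. Suppose also that $f$ is $\frac14$-Lipschitz in $y$ and is evaluated with error $\delta$. Starting from the constant $y(0)$, iterate

$$y\mapsto y(0)+\int_0^sI_m[f(\cdot,y)].$$

By (12) and (13), an error $e$ on $|s|\le1$ becomes at most $e/2+2\delta+4M2^{-m}$. After $m$ iterations, using $m^2$ evaluations of $f$, the error is at most $4\delta+9M2^{-m}$.

In the four computations below, we use $m=O(k)$ and tolerances $2^{-O(k)}$. Since $1/\kappa\le k$, these choices absorb all factors polynomial in $1/\kappa$.

*(i) The field $V$.* For $\|z\|_\infty<R-\kappa/2$, split the integral (1) into $\lceil20/\kappa\rceil$ equal pieces and rescale each to $[0,1]$. For $|s|\le2$, the argument of $\nabla F$ remains at distance at least $\kappa/10$ from the boundary of its polydisc. So (12) and (13) compute $b$, and hence $V$, from $O(k/\kappa)$ evaluations of $\nabla F$.

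*(ii) Products $DV^\top\gamma$ with $\|\gamma\|_\infty\le1$.* The Hessian of $F$ is symmetric. Such a product therefore consists of coordinatewise products involving $b$, and integrals of Hessian–vector products of $F$ along the segments in (1), with weights $1$, $t$ or $1-t$.

A difference quotient of $\nabla F$ with step $\delta$ and evaluation error $\delta^2$ gives a Hessian–vector product with error $O(\delta/\kappa^2)$, by Cauchy's estimate. The integrals are then computed as in (i).

*(iii) The flow.* Apply collocation to $y(s)=\Phi_{2s}(z)$, with $f=2V$. By (6), $f$ is $\frac15$-Lipschitz. By (6) and (13), all iterates remain within $\kappa/2$ of $z$, where (i) applies.

*(iv) The gradient of $F^+$.* Put $z_s=\Phi_{s-1}(z)$ and solve

$$\dot\gamma=\nabla H(z_s)-DV(z_s)^\top\gamma,\qquad\gamma(0)=0.$$

The matrix $M_s=D\Phi_{s-1}(z)$ satisfies $\dot M_s=DV(z_s)M_s$ and $M_1=I$. Hence $\frac d{ds}(M_s^\top\gamma)=M_s^\top\nabla H(z_s)$. Integrating and comparing with (8),

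$$\nabla F^+(z)=\gamma(1)-\nabla H(z).$$

The solution $\gamma$ is holomorphic and bounded by $3\epsilon$ on $|s|\le2$. The equation is $\frac1{10}$-Lipschitz in $\gamma$, so collocation applies and its iterates stay bounded by $1$.

At the nodes $|s-1|\le2$, so (iii) supplies $z_s$ and (ii) supplies the right-hand side. By Cauchy's estimate, an error in $z_s$ is amplified by at most $O(\kappa^{-2})$.

Altogether we used $k^C$ evaluations of $\nabla F$ with tolerance $2^{-Ck}$, and $dk^C$ further operations. □

*Proof of Theorem 4(a).* The acceptance probability in step 3 of Algorithm 1 lies in $[e^{-4/d},1]$ and is proportional to $e^{G_{\mathbf w}(y)}$. The accepted state therefore has law (4). It remains to carry out this step exactly.

By induction from Lemma 8, every $F_j$ costs at most $(C^Nk)^{CN}$. Since $C^N$ is at most a fixed power of $k_0$, this is at most $k^{CN}$ after enlarging $C$.

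Draw the $\omega^{(l)}$ once and keep them fixed. By (11), the final parameter $u$ can be computed with error $2^{N+1-k}$ at cost $k^{CN}$. The difference $G_{\mathbf w}(y)-G_{\mathbf w}(x)$ is a line integral of $\nabla F_{J+1}$, computed as in (i). The functions $\log\beta_a$ are Lipschitz near $\overline{\mathbb D}$. Hence the cumulative probabilities of all the $\mu_{\mathbf w,i}$, and the acceptance probability, can be computed with guaranteed error $d^C2^{-k}$ at cost $k^{CN}$.

A trial in step 3 compares independent uniform variables with at most $dS$ such thresholds. Use precisions $k=k_0,2k_0,4k_0,\dots$ until each uniform variable lies outside the error intervals of its thresholds. Every decision then agrees with the exact one.

The probability that precision $k$ is insufficient is at most $d^C2^{-k}$. This is at most $2^{-k/2}$ when the constant in $k_0$ is large enough. Enlarging that constant once more, the expected cost of a trial is at most

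$$k_0^{CN}\Big(1+\sum_{l\ge1}2^{lCN}\,2^{-2^{l-2}k_0}\Big)\le2k_0^{CN}.$$

Given the $\omega^{(l)}$, trials are independent and succeed with probability at least $e^{-4/d}$. By Wald's identity, the total expected cost is $O(k_0^{CN})\le\mathsf T(d)$. □

#### C.3.4 Comparison with the Jump Process

Fix $x$, and let $\mathbb E_x$ denote expectation under $A(\cdot\mid x)$. Define a vector of likelihood ratios by

$$\Lambda_{i,a}(\mathbf w)=\frac{A(\mathbf w\mid x^{i\to a})}{A(\mathbf w\mid x)},\qquad a\ne x_i.$$

All these densities are positive on $\mathbb D^{Nd}$, so $\mathbb E_x\Lambda=\mathbf1$.

**Lemma 9.** *There is $\Gamma\le(\log d)^C$ such that $\mathbb E_xe^{\langle t,\Lambda-\mathbf1\rangle}\le e^{\Gamma\|t\|_2^2/2}$ for every $x$ and every real vector $t$.*

*Proof.* Let

$$\Lambda^0_{i,a}=e^{-\Delta_i(x,a)}\prod_{l=1}^N\frac{\beta_a(w_i^{(l)})}{\beta_{x_i}(w_i^{(l)})}.$$

This entry depends only on the variables at site $i$. It is bounded by $C^N$, as are its first derivatives. Thus $\mathbf w\mapsto\Lambda^0$ is $C^N$-Lipschitz in $\ell_2$. By (9) and (10), each entry of $\Lambda-\Lambda^0$ has modulus at most $C^Nd^{-2}$. In particular, $\|\Lambda-\Lambda^0\|_2\le C^N$.

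Next, the Lipschitz map $g\mapsto(g/|g|)\sqrt{1-e^{-|g|^2/2}}$ sends a standard Gaussian on $\mathbb R^2$ to the uniform law on $\mathbb D$. The Möbius map that produces $\beta_{x_i}$ is $C$-Lipschitz on $\mathbb D$. With (11), this shows that $\mathbf w$, and hence $\Lambda^0$, is a $C^N$-Lipschitz function of a standard Gaussian vector.

Apply the first concentration fact of Appendix C.1 to $2\langle t,\Lambda^0\rangle$ and the second to $2\langle t,\Lambda-\Lambda^0\rangle$. Cauchy–Schwarz gives the claim with $\Gamma=C^N$. □

*Proof of Theorem 4(b) and (c).* Let $\bar\pi$ be the law of $\mathbf w$ when $x\sim\pi$. Define $\mathsf A:L^2(\bar\pi)\to L^2(\pi)$ by $\mathsf Ag(x)=\mathbb E_xg$. Its adjoint is the posterior expectation, so $K=\mathsf A\mathsf A^*$. Thus $K$ is reversible and positive semidefinite.

All jump rates of $Q$ are at most $q=1+e^{LS}$. Put $h=1/(2q\Gamma)$. For $f=\mathsf Ag$, the vector of single-site differences is

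$$\partial f(x):=\big(f(x^{i\to a})-f(x)\big)_{i,a}=\mathbb E_x[g(\Lambda-\mathbf1)].\tag{14}$$

**Variance.** Lemma 9 implies $\operatorname{Cov}_x(\Lambda)\preceq\Gamma I$. Cauchy–Schwarz in (14) then gives $\|\partial f(x)\|_2^2\le\Gamma\operatorname{Var}_xg$. Therefore

$$h\,\mathcal E(f,f)\le\frac{hq}2\sum_x\pi(x)\|\partial f(x)\|_2^2\le\sum_x\pi(x)\operatorname{Var}_xg=\|g\|^2_{L^2(\bar\pi)}-\|f\|^2_{L^2(\pi)}.$$

This says that $(I-hQ)^{1/2}\mathsf A$ has norm at most one. Its adjoint has the same norm, so

$$(I-hQ)^{1/2}K(I-hQ)^{1/2}\preceq I.$$

This proves (b).

**Entropy.** Let $g>0$. The third concentration fact and Lemma 9 give

$$\langle t,\partial f(x)\rangle\le\operatorname{Ent}_xg+\tfrac12\Gamma f(x)\|t\|_2^2.$$

Optimizing over $t$ yields $\|\partial f(x)\|_2^2\le2\Gamma f(x)\operatorname{Ent}_xg$.

In $\mathcal E(f,\log f)$, use reversibility to count each edge from the endpoint where $f$ is smaller. Since $\log(1+y)\le y$,

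$$h\,\mathcal E(f,\log f)\le hq\sum_x\pi(x)\frac{\|\partial f(x)\|_2^2}{f(x)}\le\sum_x\pi(x)\operatorname{Ent}_xg=\operatorname{Ent}_{\bar\pi}g-\operatorname{Ent}_\pi f.$$

Hence $(1+h\rho)\operatorname{Ent}_\pi f\le\operatorname{Ent}_{\bar\pi}g$.

Take $g=\mathsf A^*(\nu/\pi)$, which is positive. Then $f$ is the density of $\nu K$ with respect to $\pi$. Jensen's inequality gives $\operatorname{Ent}_{\bar\pi}g\le\mathrm{KL}(\nu\mid\pi)$. This proves (c). □

*Proof of Corollary 5.* For any starting state, $\mathrm{KL}(\delta_x\mid\pi)\le d(\log S+LS)$. Use Theorem 4(c), Pinsker's inequality and $\log(1+y)\ge y/(1+y)$. They show that $\lceil(1+1/(h\rho))\log(Cd/\varepsilon^2)\rceil$ steps suffice. Multiply by the cost in Theorem 4(a) and absorb powers of $\log d$ into $\mathsf T(d)$. □

### C.4 Proofs Omitted in Section 4

*Proof of Theorem 6.* Both $K$ and $W$ are $\Pi$-reversible. One gradient of the joint energy costs $p$ queries, and a swap needs two energy values. This gives the cost bound.

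Let $\phi(t)=t/(1+t)$. For any positive semidefinite operator $X$,

$$\langle f,\phi(X)f\rangle=\min_g\big\{\|f-g\|^2+\langle g,Xg\rangle\big\}.\tag{15}$$

Take $X=-h_a\mathcal L_0$ and $Y=h_aa(p-1)(I-W)$, so that $X+Y=-h_a\mathcal L_a$. Theorem 4(b) and $h_a\le h$ give $\phi(X)\preceq I-K$. Also $0\preceq Y\preceq I-W\preceq2I$.

Let $g$ attain the minimum in (15) for $X$. Then $\langle g,Yg\rangle\le2\langle f,Yf\rangle+4\|f-g\|^2$. Using the same $g$ in (15) for $X+Y$ gives

$$\phi(-h_a\mathcal L_a)\preceq5\phi(X)+2Y\preceq10(I-P).$$

The gap bound follows. Inverting on mean-zero functions gives

$$(I-P)^{-1}\preceq10\big[I+(-h_a\mathcal L_a)^{-1}\big].$$

For centered $f$, we have $\mathrm{AVar}_P(f)=2\langle f,(I-P)^{-1}f\rangle-\|f\|^2$ and $\mathrm{AVar}_a(f)=2\langle f,(-\mathcal L_a)^{-1}f\rangle$. The variance bound follows. □

### C.5 Proofs Omitted in Section 5

*Proof of Proposition 7.* (a) Take $r=1$. Then $|z_j|\le S$ on $\Omega_r^d$, so $|\partial_iU|\le DS^{D-1}B$.

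(b) On the strip, $|\operatorname{Im}\sigma(z)|\le B|\operatorname{Im}z|$. With $r=B^{-2D}$, every preactivation therefore stays in the strip. The chain rule and the column-sum bounds give $\|\nabla U\|_\infty\le B^{2D+1}$.

(c) Choose $r$ so that $f$ is holomorphic within distance $3r$ of $[-B,B+S-1]$. For $z\in\Omega_r^d$, the matrix $M+\operatorname{diag}z$ is within $r$ in operator norm of a real symmetric matrix with spectrum in that interval.

On the contour at distance $2r$ from the interval, its resolvent has norm at most $1/r$. The Cauchy integral over this contour defines the holomorphic extension of $U$. It also bounds $\partial_iU=[f'(M+\operatorname{diag}z)]_{ii}$ independently of $d$. □
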